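# The BFGS Matrix and the Order of Convergence of the Method of Multipliers

Claude

*Autonomous unpublished manuscript*

In Fletcher's version of the method of multipliers, the matrix built up by a quasi-Newton routine replaces the hessian in a Newton correction to the multipliers. Second order convergence was reported from experiments, although quasi-Newton matrices need not converge to the hessian. This paper shows that for the BFGS formula such failure is exceptional. Let a function be real analytic, or have a locally Lipschitz gradient and be nowhere quadratic. Then for almost every starting point and starting matrix, a run which converges to a minimizer with a positive definite Lipschitz hessian has matrices which converge to that hessian. The line search may be any Wolfe search which uses rational step lengths and prefers the unit step. For nowhere quadratic functions the property survives when the matrix is carried through a sequence of minimizations drawn from a countable family.

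The result is applied, with fixed penalty parameters, near a constrained solution at which the active gradients are independent and the strong second order condition holds. If the penalty function is nowhere quadratic and each minimization is ended by a suitable computable test, then the multipliers converge Q-quadratically from almost every start. Strict complementarity is not needed if the multipliers are slightly rounded. With strict complementarity, local Q-superlinear convergence holds for every starting matrix under a simpler test. No bound is obtained on the number of steps within a minimization.

## 1. Introduction

Fletcher (1975) has described a method which uses only first derivatives to find a local solution $x^*$ of the problem

$$\text{minimize } F(x),\quad x\in R^n,\qquad\text{subject to } c_i(x)\ge 0,\quad i=1,\dots,m. \tag{1.1}$$

It is based on the penalty function of Powell (1969), Hestenes (1969) and Rockafellar (1974),

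$$\Phi(x,\lambda)=F(x)+\tfrac12\sum_i\sigma_i\,(c_i(x)-\lambda_i/\sigma_i)_-^2,\qquad a_-=\min(a,0). \tag{1.2}$$

For given $\lambda$, a quasi-Newton routine is applied to $\Phi$. It returns a point $x$ and a positive definite estimate $B=H^{-1}$ of the hessian. Let $M=\{i:\sigma_ic_i(x)<\lambda_i\}$, and let $N$ have the columns $\nabla c_i(x)$, $i\in M$. The new multipliers are $\hat\lambda_i=0$ for $i\notin M$, and $\hat\lambda_M=\lambda_M+\Delta$, where $\Delta$ solves

$$\text{minimize } c_M^T\Delta+\tfrac12\Delta^TN^THN\Delta\qquad\text{subject to }\lambda_M+\Delta\ge0. \tag{1.3}$$

The next minimization starts from the same $x$ and $B$. If $B$ is the true hessian, this is Newton's method for the dual problem. Fletcher expected that method to be of second order even without strict complementarity. He also took his numerical results as evidence of second order convergence when $B$ is only the quasi-Newton estimate.

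Later work does not account for the second observation. With second derivatives available, the Newton iteration goes back to Buys (1972), and Chen, Zhu & Zhao (2021) treat it without strict complementarity. With quasi-Newton matrices, local superlinear convergence was proved by Tapia (1977), Byrd (1978) and Glad (1979) for methods which correct $\lambda$ after each step. Han (1979) proved it for a method close to (1.3), with updates introduced to supply the matrix. A second order rate calls for more, namely an error in the matrix comparable with the error in $\lambda$.

The usual theory gives no reason to expect this. Dennis & Moré (1974) showed that the iterates can converge superlinearly while the matrices do not approach the hessian. Ge & Powell (1983) proved that with unit steps the BFGS matrices have a limit, and identified it for quadratic functions. For other functions, convergence to the hessian has been obtained by assuming that the steps are uniformly linearly independent (Schuller, 1974; Conn, Gould & Toint, 1991, for the rank one formula). It has also been obtained by updating along random or specially chosen directions (Gower & Richtárik, 2017; Rodomanov & Nesterov, 2021).

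In Section 2 it is shown that neither device is needed for almost every starting point and matrix, if the function is analytic or nowhere quadratic and the line search is of the kind described in the summary. The reason is that a persistent error $E$ in the inverse hessian multiplies displacements of the iterate by about $-E$ at each step. Such displacements decay at best linearly, so two starts which differ along a dominant eigenvector of $E$ cannot both converge superlinearly. The proof uses an invariant cone, as in the stable manifold theorem, and then pulls a null set back through the iteration. That plan is borrowed from the proof by Lee *et al.* (2016) that gradient descent avoids saddle points. Here, however, the iteration is not even continuous at the limit, and it is singular on quadratic functions.

Section 3 analyses the correction (1.3) and proves local superlinear convergence for every starting matrix, given strict complementarity. Section 4 proves the local second order rate for almost every start when $\Phi$ is nowhere quadratic. The multipliers are rounded if strict complementarity fails. Section 5 discusses what remains open.

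Throughout, $F$ and the $c_i$ have Lipschitz second derivatives near $x^*$. The gradients of the constraints in $\mathscr A^*=\{i:c_i(x^*)=0\}$ are independent, $\lambda^*$ is the vector of multipliers, and $A^*=\{i:\lambda_i^*>0\}$. Strict complementarity means $A^*=\mathscr A^*$. The hessian $L^*$ of the Lagrangian is assumed positive definite on the vectors orthogonal to $\nabla c_i(x^*)$, $i\in A^*$. The $\sigma_i>0$ are fixed, and large enough that

$$L^*+\sum_{i\in A^*}\sigma_i\nabla c_i(x^*)\nabla c_i(x^*)^T\quad\text{is positive definite.} \tag{1.4}$$

An equality constraint is included by placing it permanently in $A^*$ and $M$, and dropping the corresponding minimum operations and bound. Norms are Euclidean or spectral, and $C$ denotes a constant which may change from line to line.

## 2. Limiting Results for the BFGS Matrix

In this section $f$ is any function with a locally Lipschitz gradient $g$ on an open set $U\subseteq R^n$. A *state* is a pair $(x,B)$ with $x\in U$ and $B$ symmetric positive definite. Null sets of states refer to Lebesgue measure on such pairs. A BFGS step of length $\alpha>0$ is given by

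$$s=-\alpha Hg(x),\qquad x_+=x+s,\qquad y=g(x_+)-g(x),$$

$$B_+=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts}. \tag{2.1}$$

It is defined when $x_+\in U$ and $y^Ts>0$. The inverse form is

$$H_+=\Big(I-\frac{sy^T}{y^Ts}\Big)H\Big(I-\frac{ys^T}{y^Ts}\Big)+\frac{ss^T}{y^Ts}. \tag{2.2}$$

Fix $0<\beta_1<\frac12$ and $\beta_1<\beta_2<1$. A step length is *acceptable* if $x_+\in U$ and the Wolfe conditions

$$f(x_+)\le f(x)+\beta_1g(x)^Ts,\qquad g(x_+)^Ts\ge\beta_2g(x)^Ts$$

hold. A search is *admissible* if it returns an acceptable length, and returns $\alpha=1$ whenever that is acceptable. A run $(x_j,B_j)$ stops only if $g(x_j)=0$, and its last state is then regarded as its limit.

A stationary point $\bar x$ is a *regular minimizer* if the hessian is Lipschitz near $\bar x$ and $G=\nabla^2f(\bar x)$ is positive definite. The method is invariant under affine changes of variables, so it can be arranged that $\bar x=0$ and $G=I$. Such variables are called *normalized*.

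The first two lemmas are known. Short proofs are given, partly because an inequality from the first is needed in Section 3. Following Byrd & Nocedal (1989), put

$$\chi(B)=\operatorname{tr}B-\ln\det B\ge n,\qquad t_j=\frac{\|B_js_j\|^2}{s_j^TB_js_j},\qquad q_j=\frac{s_j^TB_js_j}{\|s_j\|^2},\qquad \omega_j=t_j-1-\ln q_j .$$

If $\theta_j$ is the angle between $s_j$ and $-g(x_j)$, then

$$\omega_j=(t_j-1-\ln t_j)-\ln\cos^2\theta_j=\frac{\|B_js_j-q_js_j\|^2}{q_j\|s_j\|^2}+(q_j-1-\ln q_j).$$

Hence $\omega_j\ge0$, $\cos^2\theta_j\ge\exp(-\omega_j)$, and

$$\|(B_j-I)s_j\|^2\le C\omega_j\|s_j\|^2, \tag{2.3}$$

where $C$ depends only on an upper bound for $\chi(B_j)$.

**LEMMA 1** (Powell, 1976; Dennis & Moré, 1974). *Let a run with an admissible search lie in a convex set which contains a stationary point $\bar x$, and on which $f$ is uniformly convex with a Lipschitz gradient. Then $x_j\to\bar x$.*

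*Suppose also that the hessian is Lipschitz on this set. Use normalized variables and put $e_j=(f(x_j)-f(\bar x))^{1/2}$. There are constants $C_1,C_2$, depending only on $\beta_1,\beta_2$ and the convexity and Lipschitz constants, such that*

$$\chi(B_{j+1})+C_2e_{j+1}\le\chi(B_j)+C_2e_j-\tfrac12\omega_j\qquad\text{whenever }C_1e_j\le\tfrac12 . \tag{2.4}$$

*If the run is infinite, then $B_j$ and $H_j$ are bounded, $\alpha_j=1$ for large $j$, and $x_j\to\bar x$ Q-superlinearly.*

*Proof.* Taking the trace and determinant of (2.1) gives

$$\chi(B_{j+1})=\chi(B_j)+\gamma_j-\omega_j,\qquad \gamma_j=\frac{\|y_j\|^2}{y_j^Ts_j}-1-\ln\frac{y_j^Ts_j}{\|s_j\|^2}.$$

The Wolfe conditions and uniform convexity give $e_j-e_{j+1}\ge\kappa e_j\cos^2\theta_j$ for some $\kappa>0$. The $\gamma_j$ are bounded and $\chi$ is positive, so in an infinite run a subsequence of the $\omega_j$ is bounded. Therefore $e_j\to0$.

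With a Lipschitz hessian and normalized variables, $\gamma_j\le C_1e_j$. If $\omega_j\le1$, then $\cos^2\theta_j>\frac13$, so $\gamma_j\le C_2(e_j-e_{j+1})$ with $C_2=3C_1/\kappa$. If $\omega_j>1$ and $C_1e_j\le\frac12$, then $\gamma_j\le\frac12\omega_j$. This proves (2.4).

It follows that $\chi(B_j)$ is bounded and $\omega_j\to0$. By (2.3), the direction $d_j=-H_jg(x_j)$ satisfies $x_j+d_j=o(\|x_j\|)$. Thus $f(x_j+d_j)-f(x_j)=\frac12g(x_j)^Td_j+o(\|d_j\|^2)$ and $g(x_j+d_j)^Td_j=o(\|d_j\|^2)$. The unit step is therefore acceptable for large $j$. □

**LEMMA 2** (Ge & Powell, 1983). *If a run with an admissible search converges to a regular minimizer, then the matrices $H_j$ converge.*

*Proof.* Assume that the run is infinite, normalize the variables, and apply Lemma 1 to its tail. Put

$$\rho_j=\|x_j\|,\qquad E_j=H_j-I,\qquad z_j=s_j/\|s_j\|,\qquad P_j=I-z_jz_j^T,\qquad a_j=\|E_jz_j\|.$$

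Then $\sum\rho_j<\infty$ and $y_j=s_j+O(\rho_j\|s_j\|)$. So (2.2) gives

$$E_{j+1}=P_jE_jP_j+O(\rho_j). \tag{2.5}$$

In the Frobenius norm, $\|E_{j+1}\|_F^2\le\|E_j\|_F^2-a_j^2+O(\rho_j)$, so $\sum a_j^2<\infty$. Also $E_{j+1}-E_j=O(a_j+\rho_j)$.

For a unit step, $H_jg(x_{j+1})=E_js_j+O(\rho_j\|s_j\|)$. Hence

$$s_{j+1}=-E_js_j+O\big((a_j^2+\rho_j)\|s_j\|\big).$$

Multiply by $E_j$ and use $\|E_jz_{j+1}\|\le a_{j+1}+O(a_j+\rho_j)$. This gives $\|E_j^2z_j\|=O(a_j^2+a_{j+1}^2+\rho_j)$, which is summable.

Now omit the subscript and write $b=Ez$. Then

$$D=PEP-E=-zb^T-bz^T+(z^Tb)zz^T. \tag{2.6}$$

Each of $E^2D$, $EDE$ and $DE^2$ is $O(\|E^2z\|+a^2)$, and $D=O(a)$. Therefore $\sum\|E_{j+1}^3-E_j^3\|<\infty$. The real cube root is continuous on symmetric matrices, so $E_j$ converges. □

The question is whether the limit of $E_j$ is zero. The next lemma shows that a non-zero limit confines the tail of the run to a thin set.

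**LEMMA 3.** *Let $\bar x=0$ be a regular minimizer in normalized variables, and let $E\ne0$ be symmetric. Let $\mathcal S(E,\varepsilon)$ be the set of states $(x_0,B_0)$ from which the iteration with unit steps is defined for all $j$ and satisfies*

$$\|x_0\|\le\varepsilon,\qquad 0<\|x_{j+1}\|\le\varepsilon\|x_j\|,\qquad \|H_j-I-E\|\le\varepsilon\qquad(j\ge0). \tag{2.7}$$

*Then $\mathcal S(E,\varepsilon)$ is a null set for all sufficiently small $\varepsilon>0$.*

*Proof.* Put $\mu=\|E\|$. Let $\Pi$ be the orthogonal projector on to the eigenspace of $E^2$ for the eigenvalue $\mu^2$, and put $\mu'=\|E(I-\Pi)\|<\mu$. Constants below depend on $f$ and $E$, but not on small $\varepsilon$.

Take two sequences which satisfy (2.7), marking the second by primes, and put

$$u_j=x_j-x_j',\qquad w_j=\|x_j\|\,\|H_j-H_j'\|.$$

Subtracting the two iterations gives

$$u_{j+1}=u_j-H_j'\big(g(x_j)-g(x_j')\big)-(H_j-H_j')g(x_j).$$

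Since $g(x_j)-g(x_j')=u_j+O(\varepsilon\|u_j\|)$, it follows that

$$\|u_{j+1}+Eu_j\|\le C(\varepsilon\|u_j\|+w_j). \tag{2.8}$$

The right hand side of (2.2) is smooth where $y^Ts>0$. It is unchanged when $s$ and $y$ are multiplied by the same positive number. Divide $(s_j,y_j)$ by $\|s_j\|$, and $(s_j',y_j')$ by $\|s_j'\|$. Both pairs then lie in the compact set $\|s\|=1$, $\|y-s\|\le\frac12$, on which (2.2) is Lipschitz for bounded $H$. The two scaled pairs differ by at most

$$C\,\frac{\|s_j-s_j'\|+\|y_j-y_j'\|}{\|s_j\|}\le C\,\frac{\|u_j\|+w_j}{\|x_j\|},$$

by (2.8) and $\|s_j\|\ge\frac12\|x_j\|$. Thus $\|H_{j+1}-H_{j+1}'\|\le C(\|u_j\|+w_j)/\|x_j\|$. Multiplying by $\|x_{j+1}\|\le\varepsilon\|x_j\|$ gives

$$w_{j+1}\le C\varepsilon(\|u_j\|+w_j). \tag{2.9}$$

Let $C$ now be a constant valid in both (2.8) and (2.9). Choose $\varepsilon<\min(1,\mu/2)$ so that $6C\sqrt\varepsilon\le\mu-\mu'$. Put $p_j=\|\Pi u_j\|$, and suppose that

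$$\|(I-\Pi)u_j\|\le p_j,\qquad w_j\le\sqrt\varepsilon\,p_j. \tag{2.10}$$

Then (2.8) and (2.9) give

$$p_{j+1}\ge(\mu-3C\sqrt\varepsilon)p_j,\qquad \|(I-\Pi)u_{j+1}\|\le(\mu'+3C\sqrt\varepsilon)p_j,\qquad w_{j+1}\le3C\varepsilon p_j .$$

So $p_{j+1}\ge\frac12\mu p_j$, and (2.10) holds for $j+1$.

If $B_0=B_0'$ and $u_0$ lies in the range of $\Pi$, then (2.10) holds for $j=0$. Hence $p_j\ge(\mu/2)^j\|u_0\|$ for all $j$. But (2.7) gives $p_j\le2\varepsilon^{j+1}$, so $u_0=0$.

Therefore, for a fixed non-zero $v$ in the range of $\Pi$, every line $\{(x+tv,B):t\in R\}$ meets $\mathcal S(E,\varepsilon)$ at most once. This is a Borel set, so it is null by Fubini's theorem. □

It remains to show that the earlier steps cannot drive a set of positive measure into such a set. Call $f$ *nowhere quadratic* if its gradient coincides with no affine map on a set of positive measure. A real analytic function on a connected open set is either quadratic or nowhere quadratic.

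**LEMMA 4.** *Let $f$ be nowhere quadratic, and fix $\alpha>0$. Under the map $T:(x,B)\mapsto(x_+,B_+)$, the inverse image of every null set is null.*

*Proof.* The map $T$ is locally Lipschitz on its domain, which is open. By the area formula (Evans & Gariepy, 1992), the integral of $|\det DT|$ over the inverse image of a null Borel set is zero. It is therefore enough to prove that $DT$ is non-singular almost everywhere.

At almost every state, $T$ is differentiable and $g$ has a symmetric derivative $\nabla^2f(x)$ at $x$. At such a state, let $(\delta x,\delta B)$ lie in the kernel of $DT$. Differentiating the identity $B_+(x_+-x)=g(x_+)-g(x)$ gives

$$(B_+-\nabla^2f(x))\,\delta x=0.$$

If this matrix is non-singular, then $\delta x=0$. So $s$, $y$ and $Bs=-\alpha g(x)$ all have zero variation, and (2.1) gives $\delta B=\delta B_+=0$. It remains to show that $B_+-\nabla^2f(x)$ is non-singular almost everywhere.

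Fix $x$. The map $B\mapsto s$ is a submersion. Its fibres are open subsets of translates of the space of symmetric matrices which annihilate $s$. On each fibre $B_+-B$ is constant, and

$$(B_+-\nabla^2f(x))s=g(x+s)-g(x)-\nabla^2f(x)s .$$

This vector is non-zero for almost every $s$, because $f$ is nowhere quadratic. Fix such an $s$, and take an orthonormal basis whose first member is parallel to it. Along the fibre,

$$B_+-\nabla^2f(x)=\begin{pmatrix}a&b^T\\ b&Z\end{pmatrix},$$

where $(a,b)\ne0$ is fixed and $Z$ ranges over an open set of symmetric matrices. For $n=1$ the determinant is $a\ne0$. For $n\ge2$ it is a polynomial in $Z$ whose value at $Z=tI$ is $t^{n-2}(at-\|b\|^2)$, so it is not the zero polynomial. It is therefore non-zero almost everywhere on almost every fibre, and Fubini's theorem completes the proof. □

The main result can now be stated. It is put in a form which allows the matrix to be inherited from earlier minimizations.

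**THEOREM 1.** *Let $\mathcal F$ be a countable family of nowhere quadratic functions on $U$ with locally Lipschitz gradients. There is a null set of states $\mathcal E$ with the following property.*

*Start outside $\mathcal E$ and make any finite number of BFGS steps of rational length, each applied to any member of $\mathcal F$. From the state so reached, run the BFGS method on one $f\in\mathcal F$, using an admissible search which returns rational lengths. If the iterates converge to a regular minimizer $\bar x$ of $f$, then they never equal $\bar x$, and*

$$B_j\to\nabla^2f(\bar x).$$

*Proof.* Regular minimizers are isolated, so there are countably many pairs $(f,\bar x)$. Fix one and normalize the variables. For each symmetric $E\ne0$, choose $\varepsilon(E)$ by Lemma 3. The open balls with centres $E$ and radii $\varepsilon(E)$ cover the non-zero symmetric matrices, and a countable subfamily does so too.

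Let $\mathcal E_0$ be the union, over all pairs $(f,\bar x)$, of the corresponding sets $\mathcal S(E,\varepsilon(E))$ and of the states with $x=\bar x$. This is a null set. Let $\mathcal E$ consist of the states which can be taken into $\mathcal E_0$ by finitely many steps (possibly none) of rational length applied to members of $\mathcal F$. There are countably many such finite sequences of steps, so $\mathcal E$ is null by Lemma 4.

A calculation which starts outside $\mathcal E$ never meets $\mathcal E_0$. In particular $x_j\ne\bar x$. By Lemmas 1 and 2, the final run eventually takes unit steps and converges Q-superlinearly, and $H_j-I$ has a limit. If this limit were not zero, it would lie in one of the chosen balls. A tail of the run would then satisfy (2.7), and so would begin in $\mathcal E_0$. □

The theorem still holds if the steps are interspersed with corrections $B\mapsto B+D(x)$, drawn from a countable family of continuous positive semi-definite matrix functions. Indeed these maps preserve measure. This covers the correction which Fletcher makes to $B$ when a $\sigma_i$ is increased, provided that the increase is rational.

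For a single analytic function no further hypothesis is needed.

**COROLLARY.** *Let $f$ be real analytic on a connected open set. For almost every $(x_0,B_0)$, any BFGS run with an admissible search and rational step lengths which converges to a regular minimizer $\bar x$ has $B_j\to\nabla^2f(\bar x)$. In particular this limit is obtained from almost every start if $f$ is analytic and uniformly convex on $R^n$.*

*Proof.* By Theorem 1 and Lemma 1, only the quadratic case remains. This case was treated by Ge & Powell (1983), and a brief argument is as follows.

In normalized variables $g(x)=x$ and $E_{j+1}=P_jE_jP_j$. Say that state $j$ is *defective* if $E_j$ has an eigenvector orthogonal to $x_j$ whose eigenvalue is not zero.

If state $j+1$ is defective, then so is state $j$. For let $E_{j+1}v=\mu v$ with $\mu\ne0$ and $v^Tx_{j+1}=0$. Then $v^Ts_j=0$, whence $v^Tx_j=0$ and $v^TE_jx_j=0$. Also $E_jv=\mu v+\kappa s_j$ for some $\kappa$. Multiplying by $x_j^T$ and using $x_j^Ts_j<0$ gives $\kappa=0$.

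Now suppose that the limit of $E_j$ has an eigenvalue $\mu\ne0$. If the run is finite, its last state is defective. Otherwise, for large $j$, let $\Pi_j$ be the spectral projector for the eigenvalues of $E_j$ near $\mu$, and put $p_j=\|\Pi_jx_j\|$. These eigenvalues are separated from the rest, so (2.6) and the perturbation bound for spectral projectors (Davis & Kahan, 1970) give

$$\|\Pi_{j+1}-\Pi_j\|\le C\|(E_{j+1}-E_j)\Pi_j\|\le C\|\Pi_jz_j\|\le Cp_j/\|x_j\|.$$

For large $j$ we have $x_{j+1}=-E_jx_j=o(\|x_j\|)$, and therefore $p_{j+1}\ge\frac12|\mu|p_j$. Superlinear convergence forces $p_j=0$, so state $j$ is defective.

In both cases the initial state is defective. This implies $\det[x_0,E_0x_0,\dots,E_0^{n-1}x_0]=0$, which defines a null set. □

The starting matrix must be allowed to vary as well as the starting point. For example let $f(x)=\|x\|^2+\|x\|^4$ on $R^2$, with $B_0=I$. The iterates stay on the line through the origin and $x_0$, so $B_jv=v$ for every $v$ orthogonal to that line, whereas $G=2I$. By affine invariance, however, the Corollary does apply to the unit starting matrix after almost any linear change of variables.

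## 3. The Correction to $\lambda$

In this section and the next the constrained problem is considered. For $A^*\subseteq R\subseteq\mathscr A^*$, put

$$\phi_R(x,\lambda)=F(x)+\tfrac12\sum_{i\in R}\sigma_i(c_i(x)-\lambda_i/\sigma_i)^2 .$$

Then $\nabla\phi_R(x^*,\lambda^*)=0$, and $G_R^*=\nabla^2\phi_R(x^*,\lambda^*)$ is positive definite by (1.4).

Choose small open balls $X$ about $x^*$ and $\Omega$ about $\lambda^*$. They can be chosen so that, on $X\times\Omega$, the quantity $\lambda_i-\sigma_ic_i(x)$ is positive for $i\in A^*$ and negative for $i\notin\mathscr A^*$, and so that all the $\nabla^2\phi_R$ are uniformly positive definite. The gradient of $\Phi$ is a continuous selection of the $\nabla\phi_R$. Hence $\Phi(\cdot,\lambda)$ is uniformly convex on $X$ with a Lipschitz gradient. If $\Omega$ is small enough, it has a minimizer $x(\lambda)$ in $X$ which is Lipschitz in $\lambda$.

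Progress is measured by Fletcher's quantity $K$ and by a residual $\Theta$,

$$K(x,\lambda)=\max_i|\min(c_i(x),\lambda_i/\sigma_i)|,\qquad \Theta(x,\lambda)=\|\nabla\Phi(x,\lambda)\|+K(x,\lambda).$$

With $\hat\lambda$ given by (1.3), the predicted minimizer is

$$\hat x=x+HN(\hat\lambda-\lambda)_M. \tag{3.1}$$

**LEMMA 5.** *Let $X$ and $\Omega$ be small enough. For $(x,\lambda)\in X\times\Omega$ put $r=\|\lambda-\lambda^*\|$ and $e=\|x-x^*\|+r$.*

(i) *$C^{-1}e\le\Theta(x,\lambda)\le Ce$.*

(ii) *If $\|\nabla\Phi(x,\lambda)\|\le K^2$, then $e\le Cr$, $C^{-1}r\le K\le Cr$, and*

$$x-x^*=G_M^{*-1}N(\lambda-\lambda^*)_M+O(r^2),\qquad c_M=N^TG_M^{*-1}N(\lambda-\lambda^*)_M+O(r^2). \tag{3.2}$$

(iii) *If in addition $B=\nabla^2\phi_M(x,\lambda)$, then $\|\hat x-x^*\|+\|\hat\lambda-\lambda^*\|\le Cr^2$.*

*Proof.* Since $A^*\subseteq M\subseteq\mathscr A^*$, Taylor expansions give

$$\nabla\Phi(x,\lambda)=G_M^*(x-x^*)-N(\lambda-\lambda^*)_M+O(e^2),\qquad c_M=N^T(x-x^*)+O(e^2). \tag{3.3}$$

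The linear system in (3.3) is uniformly non-singular. Also $|c_i|\le K$ for $i\in M$, while $\lambda_i^*=0$ and $|\lambda_i|\le\sigma_iK$ for $i\notin M$. Thus $e\le C\Theta+O(e^2)$, which gives the lower bound in (i). The upper bound holds because $\Theta$ is Lipschitz and vanishes at the solution.

In (ii), $\nabla\Phi=O(e^2)$, so the first equation of (3.3) gives $e\le Cr$. The other statements follow from (i) and (3.3).

In (iii), $H=G_M^{*-1}+O(r)$. By (3.2), the solution of (1.3) without bounds would give the multipliers $\lambda_M^*+O(r^2)$. The vector $\hat\lambda_M$ is the projection of these on to the feasible set of multipliers, in the metric $N^THN$. That set contains $\lambda_M^*$, so $\hat\lambda_M=\lambda_M^*+O(r^2)$. The other components of $\hat\lambda$ are exact. The estimate for $\hat x$ follows from (3.1) and (3.2). □

Part (iii) is the second order property which Fletcher expected for exact hessians, and it does not use strict complementarity. The algorithm with an estimated hessian is the following.

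> Initially set $x=x^{(0)}$, $B=B^{(0)}$, $\lambda=\lambda^{(1)}$, $k=1$.  (3.4)
>
> (i) Unless $\nabla\Phi(x,\lambda)=0$, make one BFGS step on $\Phi(\cdot,\lambda)$ with an admissible search.
>
> (ii) If the termination test fails, go to (i).
>
> (iii) Set $x^{(k)}=x$, $B^{(k)}=B$, and obtain $\lambda^{(k+1)}$ from (1.3).
>
> (iv) Set $\lambda=\lambda^{(k+1)}$, increase $k$ by one, and go to (i).

The search is taken with $U=X$, which expresses the usual assumption that the routine stays in the basin of $x(\lambda)$. When a minimization starts close enough to $(x^*,\lambda^*)$, its level set in $X$ is compact. An interval of acceptable step lengths then exists at every step. Write $r_k=\|\lambda^{(k)}-\lambda^*\|$. If some $r_k$ is zero, that minimization converges to $x^*$ and nothing further is asserted.

The simplest test is

$$\|\nabla\Phi(x,\lambda)\|\le K(x,\lambda)^2. \tag{3.5}$$

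If $\lambda\ne\lambda^*$, then $K(x(\lambda),\lambda)>0$, so by Lemma 1 this test is passed after finitely many steps. It gives a superlinear rate with no exceptional set. The proof rests on Fletcher's remark that the first step of a minimization points towards the extrapolated minimizer. The matrix is therefore tested, and corrected, in just the direction which the multiplier formula has used.

**THEOREM 2.** *Assume strict complementarity, and use* (3.4) *with the test* (3.5) *and $\lambda^{(k+1)}=\hat\lambda$. For every positive definite $B^{(0)}$ there are $\delta>0$ and $C$ such that $\|x^{(0)}-x^*\|+r_1<\delta$ implies*

$$r_{k+1}/r_k\to0,\qquad r_{k+1}\le(C/k)^{k/2}r_1 .$$

*Proof.* Here $M=A^*$ throughout, and $G(\lambda)=\nabla^2\Phi(x(\lambda),\lambda)$ is Lipschitz in $\lambda$. Let $\chi_\lambda(B)$ be $\chi$ evaluated in the variables normalized by $G(\lambda)$. Put $\chi_k=\chi_{\lambda^{(k)}}(B^{(k)})$ and $\bar\chi=\chi_{\lambda^*}(B^{(0)})+2$. By (2.4), $\chi_1\le\bar\chi-1$ if $\delta$ is small. Constants below may depend on $\bar\chi$.

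Suppose that $\chi_k\le\bar\chi$ and that $r_k$ is small. Then $B^{(k)}$ and its inverse $H$ are bounded. By Lemma 5, $\Delta=-(N^THN)^{-1}c_M=O(r_k)$, the bounds in (1.3) being inactive.

Let $\omega^{(k)}$ be the value of $\omega$ on the first step of minimization $k+1$, or zero if no step is made. That minimization starts at a distance $O(r_k)$ from its solution, and the change of normalization alters $\chi$ by $O(r_k)$. Summing (2.4) therefore gives

$$\chi_{k+1}\le\chi_k+Cr_k-\tfrac12\omega^{(k)}. \tag{3.6}$$

The first gradient of that minimization is $g=-N\Delta+O(r_k^2)$, and the first step is parallel to $Hg$. Hence (2.3) gives

$$\|(G_M^{*-1}-H)N\Delta\|\le C\big(\sqrt{\omega^{(k)}}+r_k\big)r_k .$$

Combining $c_M=-N^THN\Delta$ with (3.2) shows that

$$N^TG_M^{*-1}N(\lambda^{(k+1)}-\lambda^*)_M=N^T(G_M^{*-1}-H)N\Delta+O(r_k^2).$$

The other components of $\lambda^{(k+1)}$ are exact, so

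$$(r_{k+1}/r_k)^2\le C(\omega^{(k)}+r_k^2). \tag{3.7}$$

Choose $\eta\in(0,1)$ so small that these estimates hold for $r_k\le\eta$, and so that $C\eta\le1$ in (3.6). As long as $r_1+\dots+r_k\le\eta$, inequality (3.6) gives $\chi_{k+1}\le\bar\chi$ and $\sum_{i\le k}\omega^{(i)}\le2\bar\chi$. Then (3.7) gives

$$\sum_{i\le k}(r_{i+1}/r_i)^2\le C_3,$$

with $C_3$ independent of $k$. By the inequality of the arithmetic and geometric means, $r_{k+1}\le(C_3/k)^{k/2}r_1$. The series $\sum_k(C_3/k)^{k/2}$ converges, so $r_1+\dots+r_{k+1}\le\eta$ if $\delta$ is small enough. The estimates therefore hold for all $k$ by induction, and $\sum(r_{k+1}/r_k)^2<\infty$. □

## 4. Convergence: The Second Order Rate

A second order rate requires each minimization to continue until the matrix is good enough, and Theorem 1 shows that this time will come. It can be recognized by one extra evaluation of functions and gradients, at the predicted point (3.1). For a constant $\Gamma$, and with $K=K(x,\lambda)$, the test is

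$$\|\nabla\Phi(x,\lambda)\|\le K^2,\qquad \|\hat x-x\|+\|\hat\lambda-\lambda\|\le\Gamma K,\qquad \Theta(\hat x,\hat\lambda)\le\Gamma K^2 . \tag{4.1}$$

The extra evaluation is not used to update $B$.

Without strict complementarity, $x(\lambda)$ may lie on a discontinuity of the hessian. Let

$$\mathcal Z=\{\lambda\in\Omega:\ \sigma_ic_i(x(\lambda))=\lambda_i\text{ for some inequality constraint }i\}.$$

This set is empty under strict complementarity. If $\lambda\notin\mathcal Z$, then $M$ is constant near $x(\lambda)$, which is a regular minimizer with hessian $G(\lambda)=\nabla^2\phi_M(x(\lambda),\lambda)$.

**LEMMA 6.** *The set $\mathcal Z$ is null. Hence for almost every $\xi\in R^m$, the countable dense set $\Lambda=(\xi+\mathbb Q^m)\cap\Omega$ is disjoint from $\mathcal Z$.*

*Proof.* The equation $\sigma_ic_i(x(\lambda))=\lambda_i$ defines a relatively closed set, and can hold only for $i\in\mathscr A^*\setminus A^*$. When it holds, $x(\lambda)$ is a stationary point of $\Phi$ with its $i$th penalty term deleted. That function is uniformly convex on $X$ and does not involve $\lambda_i$. So the other components of $\lambda$ determine $x(\lambda)$, and hence determine $\lambda_i$. Fubini's theorem shows that $\mathcal Z$ is null. The second statement follows because $\mathcal Z+\mathbb Q^m$ is null. □

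**THEOREM 3.** *Let $\Phi(\cdot,\lambda)$ be nowhere quadratic on $X$ for each $\lambda\in\Omega$. There is a $\Gamma_0$ such that for each $\Gamma\ge\Gamma_0$ there are $\delta>0$ and $C$, independent of $B^{(0)}$, with the following property. Use* (3.4) *with rational step lengths and the test* (4.1), *and let $\|x^{(0)}-x^*\|+r_1<\delta$. Suppose that either*

(a) *strict complementarity holds, $\lambda^{(k+1)}=\hat\lambda$, and $(x^{(0)},B^{(0)},\lambda^{(1)})$ lies outside a certain null set; or*

(b) *$\Lambda$ is a countable dense subset of $\Omega\setminus\mathcal Z$, $\lambda^{(1)}\in\Lambda$, each $\lambda^{(k+1)}$ is a point of $\Lambda$ within $K^2$ of $\hat\lambda$, and $(x^{(0)},B^{(0)})$ lies outside a certain null set depending on $\Lambda$.*

*Then every minimization with $\lambda^{(k)}\ne\lambda^*$ ends after finitely many steps, the $r_k$ tend to zero, and*

$$r_{k+1}\le Cr_k^2,\qquad \|x^{(k)}-x^*\|\le Cr_k .$$

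*Proof.* Suppose first that (4.1) is passed with $r_k$ small. Lemma 5(ii) gives $K\le Cr_k$ and $\|x^{(k)}-x^*\|\le Cr_k$. The second condition in (4.1) places $(\hat x,\hat\lambda)$ in $X\times\Omega$. The third condition and Lemma 5(i) then give $\|\hat\lambda-\lambda^*\|\le C\Gamma r_k^2$. In both cases $r_{k+1}\le Cr_k^2$. For small $\delta$ the $r_k$ therefore decrease to zero, and every minimization starts as close to the solution as is required. It remains to prove that the test is always passed.

The next step is to show that, outside a null set of starts, a minimization continued indefinitely would have

$$x_j\to x(\lambda),\qquad B_j\to G(\lambda). \tag{4.2}$$

The first limit is given by Lemma 1. In case (b), the second follows from Theorem 1 applied to the countable family $\{\Phi(\cdot,\lambda):\lambda\in\Lambda\}$. That theorem holds for all choices from the family, so the dependence of the multipliers on the earlier states does not matter.

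In case (a), $\Phi$ depends on $X$ only through the multipliers $\lambda_M$, with $M=A^*$, so the others may be ignored. Let $\mathcal B$ be the set of triples $(x,B,\lambda)$ for which either $x=x(\lambda)$, or the iteration with unit steps converges Q-superlinearly to $x(\lambda)$ while $H_j$ tends to a limit other than $G(\lambda)^{-1}$. This is a Borel set. For each $\lambda$ its section is null, by the proof of Theorem 1, so $\mathcal B$ is null.

By Lemma 4 and Fubini's theorem, a BFGS step of fixed length pulls null Borel sets of triples back to null sets. When (4.1) is passed, $\hat\lambda$ is close to $\lambda^*$, so the bounds in (1.3) are inactive. The change of multipliers is then

$$(x,B,\lambda_M)\mapsto\big(x,\ B,\ \lambda_M-(N^THN)^{-1}c_M(x)\big).$$

For fixed $(x,B)$ this is a translation, so it preserves measure. Hence only a null set of triples can be taken into $\mathcal B$ by finitely many such changes and steps of rational length. For all other starts, Lemmas 1 and 2 give (4.2).

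Finally suppose that a minimization with $\lambda\ne\lambda^*$ never ends, and put $r=\|\lambda-\lambda^*\|$. Since $\lambda\notin\mathcal Z$, the set $M$ is eventually constant. By (4.2) and the continuity of the solution of (1.3), the pairs $(\hat x,\hat\lambda)$ converge to the pair computed at $x(\lambda)$ with the exact hessian. By Lemma 5, the limiting quantities satisfy

$$\nabla\Phi=0,\qquad K\ge r/C>0,\qquad \|\hat x-x\|+\|\hat\lambda-\lambda\|\le Cr,\qquad \Theta(\hat x,\hat\lambda)\le Cr^2,$$

with $C$ independent of $\Gamma$. If $\Gamma_0$ is large enough, all three conditions in (4.1) hold strictly in the limit. They therefore hold at every sufficiently late step, which is a contradiction. □

The constant $\Gamma_0$ need not be known. If $\Gamma$ is replaced in (4.1) by $\ln(1/K)$, the same proof gives $r_{k+1}\le Cr_k^2\ln(1/r_k)$.

The hypothesis on $\Phi$ is mild. Let $F$ and the $c_i$ be analytic, and exclude the case in which $F$ is quadratic and all the constraints in $A^*$ are affine. Then the hypothesis holds for almost every $(\sigma_1,\dots,\sigma_m)$ satisfying (1.4), once $\Omega$ is small enough.

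To see this, note that the parameters for which $\phi_R(\cdot,\lambda^*)$ is quadratic form an affine set. If this were the whole space, the Lagrangian and each $c_i^2$, $i\in R$, would be quadratic. As $c_i(x^*)=0$, each such $c_i$ would be affine, and $F$ would be quadratic, which has been excluded. Outside finitely many proper affine sets, therefore, each $\phi_R(\cdot,\lambda^*)$ has a non-zero third derivative somewhere in $X$, and this persists for $\lambda$ near $\lambda^*$. Each $\phi_R$ is then nowhere quadratic. So is $\Phi$, whose gradient agrees at every point with one of the $\nabla\phi_R$.

## 5. Discussion

Under the hypotheses of Theorem 3, the two properties which Fletcher anticipated hold together. The iteration is of second order without second derivatives, and, with rounded multipliers, without strict complementarity. The penalty parameters stay fixed and the matrix is never reset. Lemma 6 also bears on his finding that the discontinuities in the hessian did not slow the minimizations. For almost every $\lambda$ near $\lambda^*$ the minimizer avoids them, and by Lemma 1 that minimization is superlinear.

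Theorem 1 and its Corollary are not confined to penalty functions. The final BFGS matrix is often used to estimate covariances, or the sensitivity of a minimizer to parameters, as in the bilevel methods of Ramzi *et al.* (2022). Under the stated hypotheses, and in exact arithmetic, these estimates are asymptotically correct for almost every start. Symmetry of the update is essential to the proof. Lemma 3 needs the limiting error to have a non-zero eigenvalue, and an unsymmetric error could be nilpotent.

Several limitations should be stated plainly. No rate is proved for $B_j\to G$, and a start near the exceptional set may conceal an error for many steps. The order in Theorem 3 therefore counts minimizations, not function evaluations, and no claim is made that (4.1) is more economical than (3.5). No numerical tests have been carried out.

The restriction to rational step lengths admits bisection, and any admissible search which rounds its result, but not exact line searches. Quadratic programs with strict complementarity are covered by Theorem 2 but not by Theorem 3, because Lemma 4 fails for quadratic functions. I do not know whether the rounding in Theorem 3(b) is necessary. The most useful next step would be a bound on the rate at which $B_j$ approaches the hessian for almost every start, since a bound that is uniform over the successive minimizations would give the cost of the second order method.

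## References

Buys, J. D. 1972 *Dual algorithms for constrained optimization problems*. Ph.D. Thesis, University of Leiden.

Byrd, R. H. 1978 *J. Opt. Theory Applics* **26**, 485–500.

Byrd, R. H. & Nocedal, J. 1989 *SIAM J. Numer. Anal.* **26**, 727–739.

Chen, L., Zhu, J. & Zhao, X. 2021 arXiv:2109.14786.

Conn, A. R., Gould, N. I. M. & Toint, Ph. L. 1991 *Math. Programming* **50**, 177–195.

Davis, C. & Kahan, W. M. 1970 *SIAM J. Numer. Anal.* **7**, 1–46.

Dennis, J. E. & Moré, J. J. 1974 *Math. Comp.* **28**, 549–560.

Evans, L. C. & Gariepy, R. F. 1992 *Measure theory and fine properties of functions*. Boca Raton: CRC Press.

Fletcher, R. 1975 *J. Inst. Maths Applics* **15**, 319–342.

Ge, R.-P. & Powell, M. J. D. 1983 *Math. Programming* **27**, 123–143.

Glad, S. T. 1979 *J. Opt. Theory Applics* **28**, 135–156.

Gower, R. M. & Richtárik, P. 2017 *SIAM J. Matrix Anal. Appl.* **38**, 1380–1409.

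Han, S.-P. 1979 *Math. Oper. Res.* **4**, 291–302.

Hestenes, M. R. 1969 *J. Opt. Theory Applics* **4**, 303–320.

Lee, J. D., Simchowitz, M., Jordan, M. I. & Recht, B. 2016 *Proc. Machine Learning Research* **49**, 1246–1257.

Powell, M. J. D. 1969 In *Optimization* (ed. R. Fletcher). London: Academic Press.

Powell, M. J. D. 1976 In *Nonlinear programming* (eds R. W. Cottle & C. E. Lemke), SIAM–AMS Proceedings **9**, 53–72.

Ramzi, Z., Mannel, F., Bai, S., Starck, J.-L., Ciuciu, P. & Moreau, T. 2022 In *International Conference on Learning Representations*.

Rockafellar, R. T. 1974 *SIAM J. Control* **12**, 268–285.

Rodomanov, A. & Nesterov, Yu. 2021 *SIAM J. Optim.* **31**, 785–811.

Schuller, G. 1974 *Numer. Math.* **23**, 181–192.

Tapia, R. A. 1977 *J. Opt. Theory Applics* **22**, 135–194.
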